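\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\newcommand\Pp{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\ve{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\diag{\operatorname{diag}}

\begin{document}

\title{\textbf{Simultaneous Inference on Non-Gaussian VAR Models:\\ A Short Proof via Sign Flips}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Zhang proposed a Gaussian bootstrap for the maximal error of a robust de-biased estimator in a high-dimensional vector autoregression with heavy-tailed symmetric innovations. We give a short proof of their main theorem, that the resulting test has asymptotically correct size at all levels. The key step is to reverse the sign of one innovation. Since the weighted regressor vanishes at infinity, the total effect on the future is bounded with no explicit dependence on the dimension, and the trapezoid rule turns this bound into an approximate Stein identity. No blocking, Bernstein-type inequality or central limit theorem is used, and only two of the seven original growth conditions are needed. The original proof also relies on three provisos that its statement omits. We make them explicit, in weaker forms than that proof requires, and show by examples that the theorem is false without any one of them.
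\end{abstract}

\section{Introduction}
Vector autoregressive (VAR) models are a basic tool for studying many time series jointly. When the dimension $p$ exceeds the sample size $n$, the transition matrix is estimated with a penalty \citep{BM15}, and the resulting bias must be removed before testing. In linear regression this is done by a one-step correction \citep{JM14,vdG14}. \citet{ZC17} combined that correction with the Gaussian approximation of \citet{CCK13} to test many coefficients at once. \citet{LZ21}, henceforth LZ, carried this program over to VAR models whose innovations have only two moments. Their main result, Theorem 2.12, says that a Gaussian bootstrap calibrates the maximum error over all $p^2$ coefficients, with $\log p$ allowed to grow almost as fast as $n^{1/7}$.

The main difficulty is the Gaussian approximation of a dependent score. Following \citet{ZW17}, LZ truncate the memory, cut the sample into large and small blocks, and apply the theorem of \citet{CCK13} to the large ones. To handle the estimated quantities they prove one Bernstein-type inequality and import another from \citet{LZ21b}. The score is a martingale, which suggests a different route. However, the martingale theorems of \citet{BO18} and \citet{CMU22} require control of the quadratic variation in the semidefinite order or in operator norm, whereas here it is controlled only entrywise. Recently \citet{SS26} obtained a martingale theorem under entrywise control, and \citet{JPW26} obtained sharp rates under physical dependence. These results are much more general than ours, and their proofs are long.

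In this paper we prove the theorem of LZ directly, using the symmetry of the innovations that it already assumes. Replacing $\ve_0$ by $-\ve_0$ changes a later observation from $U+a$ to $U-a$, where $a=A^l\ve_0$. The score depends on that observation through a Lipschitz function $g$ which vanishes at infinity. So $g(U+a)-g(U-a)$ is small when $a$ is small, \emph{and also when $a$ is large}. As $a$ decays geometrically in $l$, only a few lags matter, however large $\ve_0$ is. This allows Stein's method to be applied to the whole sum in one step. Apart from textbook facts, the proof quotes only Nazarov's anti-concentration inequality and a Taylor bound for the squared $\ell_q$ norm.

The general techniques are not new. Smoothing the maximum and interpolating to a Gaussian vector follow \citet{CCK13,CCK15}; see also \citet{FK21}. A sign flip is an instance of a Stein coupling \citep{CR10} and is standard for Rademacher functionals \citep{NPR10}. Symmetry is used to reach a fourth-order remainder by \citet{FK22}. Our bound for sample averages uses martingale telescoping as in \citet{McL75} and \citet{Wu05}, and the analysis of the precision matrix is that of \citet{CLL11}. What we add is the bound on the effect of a flip and the resulting proof, together with the examples.

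Section \ref{main} describes the procedure and states the theorem. Section \ref{est} contains the moment bounds, and Section \ref{GA} the two lemmas behind the Gaussian approximation. Section \ref{exs} gives the counterexamples, which play no part in the proof. The proofs are in the appendices.

We use the following notation. For any vector or array, $|V|_\infty$ is its largest absolute entry, and $\|V\|_{(q)}=(\E|V|_\infty^q)^{1/q}$. The vector norms $|\cdot|_1$ and $|\cdot|_2$ are the usual ones, and $e_j$ is the $j$th unit vector. For matrices, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. As in LZ, $p\to\infty$ with $n$. We write $L=\log p$.

\section{Main Results}\label{main}
\subsection{Vector autoregressive model}
Let $A\in\R^{p\times p}$ have spectral radius less than one, and let $X_0,\dots,X_n$ be observed from the stationary solution of
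\begin{equation}
X_i=AX_{i-1}+\ve_i .
\end{equation}
The $\ve_i$ are i.i.d., $-\ve_i$ has the same law as $\ve_i$, and $\E\ve_{ik}^2\le\E X_{ik}^2\le C$ for all $k$. Put $\F_i=\sigma(\ve_j:j\le i)$. For a fixed $\rho\in(0,1)$, define
\[
\tau=\min\{t\ge1:\|A^t\|_\infty<\rho\},\qquad \gamma=\max_{0\le t<\tau}\|A^t\|.
\]
We use only that $\gamma\ge1$, so the choice of operator norm in $\gamma$ is immaterial.

Let $V$ be $X_0$ or $\ve_0$, and let $l\ge0$. Then $X_l=A^lV+U$, where $U$ is centered and independent of $V$. Hence every coordinate of $U$ and of $A^lV$ has second moment at most $C$. Writing $l=q\tau+j$ and using $|A^lV|_\infty\le\rho^q|A^jV|_\infty$, we get
\begin{equation}\label{decay}
\|A^lV\|_{(2)}\lesssim\sqrt p\,\rho^{\lfloor l/\tau\rfloor}.
\end{equation}

\subsection{De-biased estimator}
Let $\psi$ be the derivative of the loss. We assume that $\psi$ is odd and bounded, and that $\psi'$ is bounded and Lipschitz. This covers the losses admitted by LZ. For a threshold $T>0$, put
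\[
w(x)=\min\{1,T^3/|x|_\infty^3\},\qquad g(x)=xw(x),
\]
so that $|x|_\infty^qw(x)\le T^q$ for $0\le q\le3$. With $\psi$ acting coordinatewise, define
\[
\Sigma_x=\E X_0X_0^\top w(X_0),\quad \Gamma=\E g(X_0)g(X_0)^\top,\quad \Psi=\E\psi(\ve_0)\psi(\ve_0)^\top,\quad \mu_k=\E\psi'(\ve_{0k}).
\]
As in LZ, the eigenvalues of $\Sigma_x$ lie in $[c,C]$, and $\mu_k\ge c$. Let $\Omega_x=\Sigma_x^{-1}$, let $s$ be the largest number of nonzero entries in one of its columns $\omega_j$, and let $K=\|\Omega_x\|_\infty$. Then $1\lesssim K\lesssim\sqrt s$ and $T\gtrsim1$.

Let $\beta^*\in\R^{p^2}$ stack the rows $\beta_k^*$ of $A$. Let $\wh\beta$ be a pilot estimator, with residuals $\wh\ve_{ik}=X_{ik}-X_{i-1}^\top\wh\beta_k$. The sample quantities are
\begin{align*}
\wh\Sigma_x&=\frac1n\sum_{i=1}^nX_{i-1}X_{i-1}^\top w(X_{i-1}),&
\wh\Gamma&=\frac1n\sum_{i=1}^ng(X_i)g(X_i)^\top,\\
\wh\Psi&=\frac1n\sum_{i=1}^n\psi(\wh\ve_i)\psi(\wh\ve_i)^\top,&
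\wh\mu_k&=\frac1n\sum_{i=1}^n\psi'(\wh\ve_{ik}).
\end{align*}
Given an estimator $M$ of $\Omega_x$, the de-biased estimator is the Newton step of \citet{Bi75},
\begin{equation}\label{onestep}
\check\beta_k=\wh\beta_k+\wh\mu_k^{-1}M\,\frac1n\sum_{i=1}^n\psi(\wh\ve_{ik})g(X_{i-1}).
\end{equation}
This is (2.7) of LZ, with the sign of the gradient corrected. Finally, set
\[
\Omega=\diag(\mu)^{-1}\otimes\Omega_x,\qquad \wh\Omega=\diag(\wh\mu)^{-1}\otimes M,\qquad G=\frac1{\sqrt n}\sum_{i=1}^n\psi(\ve_i)\otimes g(X_{i-1}).
\]

\subsection{Estimation of the precision matrix}
Put $r=\gamma\tau^2T^2L^{3/2}$ and take $\lambda\asymp Kr/\sqrt n$, as in LZ. Let $\wh\Theta$ minimize $\sum_{j,l}|\Theta_{jl}|$ subject to $|\wh\Sigma_x\Theta-I|_\infty\le\lambda$. LZ take $M$ to be the CLIME estimator, the symmetric matrix whose $(j,l)$ entry is whichever of $\wh\Theta_{jl}$ and $\wh\Theta_{lj}$ is smaller in modulus. We also allow $M=\wh\Theta^\top$. Let $\kappa=\sqrt sK\lambda$ in the first case and $\kappa=\lambda$ in the second.

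\begin{thm}\label{clime}
With probability tending to one, $K|\wh\Sigma_x-\Sigma_x|_\infty\le\lambda$ and
\[
\|M\|_\infty\le K,\qquad \|M-\Omega_x\|_\infty\le4sK\lambda,\qquad |I-M\wh\Sigma_x|_\infty\lesssim\kappa .
\]
\end{thm}

\subsection{Simultaneous inference}
Let $\delta$ be a deterministic sequence with $|\wh\beta-\beta^*|_1=O_\Pp(\delta)$.

\medskip\noindent\textbf{Assumptions.} The growth conditions are
\begin{itemize}
\item[(G1)] $K^2sr^2/\sqrt n\to0$;
\item[(G2)] $\sqrt L\,\big(\sqrt nT^3\delta^2+sr^2/\sqrt n\big)\to0$.
\end{itemize}
The three provisos are
\begin{itemize}
\item[(P1)] $\Psi\ne0$, and each $\Psi_{kk}$ is either zero or at least $c$;
\item[(P2)] $\max_k n^{-1}\sum_{i=1}^n\min\{1,|\wh\ve_{ik}-\ve_{ik}|\}=O_\Pp(\delta)$;
\item[(P3)] $\sqrt{nL}\,\kappa\delta\to0$.
\end{itemize}
From (G1) and $TL\lesssim r$, from (G2) and the inequality of the means, and from (G2) and $K^2\lesssim s$, we obtain respectively
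\begin{equation}\label{rates}
sK\lambda TL\to0,\qquad \sqrt{sL}\,r\delta\to0,\qquad K^4T^4\tau^3L^7/n\to0 .
\end{equation}

\begin{rem}\label{orig}
The seven growth conditions in Theorem 2.12 of LZ are that $sT^2\log^7(pn)\lesssim n^{1-c}$ and that
\begin{gather*}
\sqrt nT^3\delta^2,\qquad K^2sr^2/\sqrt n,\qquad sr\delta,\qquad \gamma TL^{3/2}\sqrt{s\tau\log n}\,/n^{1/4},\\
\zeta_1\{1\vee\log(p/\zeta_1)\}^{1/2},\qquad v^{1/3}\{1\vee\log(p/v)\}^{2/3}
\end{gather*}
all tend to zero, where $\zeta_1=r\delta+\sqrt nT^3\delta^2+sr^2/\sqrt n$ and $v\asymp sr/\sqrt n+\delta$. Thus (G1) is one of them, and (G2) follows from the one on $\zeta_1$. LZ write $|\wh\beta-\beta^*|_1$ in place of $\delta$. If their conditions hold in probability, a deterministic $\delta$ satisfying (G2) exists.
\end{rem}

\begin{rem}
Each proviso is a weaker form of something used in the proof of LZ.

(i) Their Lemma C.3 needs all coordinate variances to be bounded below, but verifies only the upper bound. Condition (P1) also permits zero variances, as occur in the companion form of a VAR($d$) model.

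(ii) Their Lemma 3.7 treats $\wh\beta$ as nonrandom. In that case (P2) is automatic. It also holds for every pilot under a weak tail condition; see Lemma \ref{resid}.

(iii) The proof of their Theorem 2.8 uses $K\lambda$ as the error of $\wh\Omega$, where their Theorem 2.7 gives $sK\lambda$. It therefore needs (P3) with the larger value $\kappa=sK\lambda$. By \eqref{rates}, our (P3) is automatic if $K=O(1)$, which their use of Lemma A.1 presupposes. For $M=\wh\Theta^\top$ it is always automatic.
\end{rem}

Let $D=\Omega(\Psi\otimes\Gamma)\Omega$ and $Z\sim N(0,D)$. For a random vector $V\in\R^{p^2}$, put
\[
d(V)=\sup_t\big|\Pp(|V|_\infty\le t)-\Pp(|Z|_\infty\le t)\big| .
\]
The next two results reduce the estimator to the score, and the score to $Z$.

\begin{thm}\label{linear}
Under (G1), (G2), (P2) and (P3), $|\sqrt n(\check\beta-\beta^*)-\Omega G|_\infty=o_\Pp(L^{-1/2})$.
\end{thm}

\begin{thm}\label{gauss}
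Under (P1), $d(\Omega G)\lesssim(K^4T^4\tau^3L^7/n)^{1/6}$.
\end{thm}

We can now state the main theorem. The matrix $\wh D$ below is the one in (2.12) of LZ.

\begin{thm}\label{boot}
Let $\wh D=\wh\Omega(\wh\Psi\otimes\wh\Gamma)\wh\Omega^\top$ and $W=|\wh D^{1/2}\xi|_\infty$, where $\xi\sim N(0,I_{p^2})$ is independent of the data. Let $c(\alpha)=\inf\{t:\Pp(W\le t\mid\text{data})\ge1-\alpha\}$. Under (G1), (G2) and (P1)--(P3),
\[
\sup_{\alpha\in(0,1)}\Big|\Pp\big(\sqrt n|\check\beta-\beta^*|_\infty>c(\alpha)\big)-\alpha\Big|\to0 .
\]
\end{thm}

\section{Estimation}\label{est}
Theorem \ref{boot} requires only bounds in probability, so second moments are enough. All of ours come from the martingale form of Nemirovski's inequality. In this section, arrays have at most $p^4$ entries.

\begin{lem}\label{mart}
If $V_1,\dots,V_N$ are martingale differences with $\|V_i\|_{(2)}\le B$, then $\|\sum_iV_i\|_{(2)}\lesssim B\sqrt{NL}$.
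\end{lem}

\begin{lem}\label{avg}
If an array-valued function satisfies $|F(x)|_\infty\le B$ and $|F(x)-F(y)|_\infty\le B|x-y|_\infty$, then
\[
\Big\|\frac1n\sum_{i=1}^nF(X_i)-\E F(X_0)\Big\|_{(2)}\lesssim BL\sqrt{\tau/n}.
\]
\end{lem}

Along a segment traversed at unit $\ell_\infty$ speed, $w$ changes at rate at most $3w(x)/|x|_\infty$. So $g$ is $4$-Lipschitz for $|\cdot|_\infty$, and $xx^\top w(x)$ and $g(x)g(x)^\top$ are $8T$-Lipschitz. Lemma \ref{avg} gives
\begin{equation}\label{cov}
\|\wh\Sigma_x-\Sigma_x\|_{(2)}+\|\wh\Gamma-\Gamma\|_{(2)}\lesssim T^2L\sqrt{\tau/n}.
\end{equation}
The remaining estimators involve the residuals.

\begin{lem}\label{resid}
Under (P2), $|\wh\mu-\mu|_\infty+|\wh\Psi-\Psi|_\infty=O_\Pp(\delta+\sqrt{L/n})$. Condition (P2) holds if $\wh\beta$ is independent of $X_0,\dots,X_n$. It holds for every pilot if $B=\sqrt{n/\tau}/L\ge1$ and $\Pp(|X_0|_\infty>B)\lesssim\delta$.
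\end{lem}

\section{Gaussian Approximation}\label{GA}
Assume (P1). Nazarov's inequality \citep[Theorem 1]{CCK17} states that a centered Gaussian vector $V\in\R^N$ with all variances at least $\sigma^2>0$ satisfies
\[
\Pp(t<\max\nolimits_jV_j\le t+\eta)\le(\sqrt{2\log N}+2)\,\eta/\sigma\qquad(t\in\R,\ \eta>0).
\]
The coordinates of $Z$ have variances $\Psi_{kk}\mu_k^{-2}\E(\omega_j^\top g(X_0))^2$. Since $\E[\omega_j^\top g(X_0)X_{0j}]=1$, the Cauchy--Schwarz inequality bounds the last factor below by $1/C$. Applying Nazarov's inequality to the nonzero coordinates of $(Z,-Z)$, we get
\begin{equation}\label{anti}
\Pp(t<|Z|_\infty\le t+\eta)\lesssim\eta\sqrt L .
\end{equation}
In particular, for any random vectors $V,V'$ and any $\eta>0$,
\begin{equation}\label{perturb}
d(V)\le d(V')+\Pp(|V-V'|_\infty>\eta)+C\eta\sqrt L .
\end{equation}

For a smooth function $h$ on $\R^{p^2}$, write $[h]_k=\sup_x\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}h(x)|$. The following standard form of Stein's method will serve for both the score and the bootstrap.

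\begin{lem}\label{stein}
Let $V$ be integrable. Suppose that, for every smooth $h$ with $[h]_1,\dots,[h]_4$ finite,
\[
\big|\E\big[V^\top\nabla h(V)-\langle D,\nabla^2h(V)\rangle\big]\big|\le a_2[h]_2+a_4[h]_4 .
\]
Then $d(V)\lesssim(a_2L^2)^{1/3}+(a_4L^5)^{1/5}$. In particular, if $V\sim N(0,D')$, then $d(V)\lesssim(L^2|D'-D|_\infty)^{1/3}$.
\end{lem}

A superscript $(i)$ indicates that $\ve_i$ has been replaced by $-\ve_i$. This operation is an involution and preserves the law of the process. The next lemma is the key estimate.

\begin{lem}\label{flip}
Let $y_l=|g(X_l)-g(X_l^{(0)})|_\infty$. Then
\[
\Big\|\sum_{l\ge0}y_l\Big\|_{(3)}\lesssim T\tau\qquad\text{and}\qquad\sum_{l\ge0}\|y_l\|_{(2)}\lesssim T\tau L .
\]
\end{lem}

The absence of $L$ from the first bound is what gives the full range of dimensions. With $T\tau L$ in its place, our argument would require $L^8=o(n)$.

\section{Counterexamples}\label{exs}
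We show that none of (P1)--(P3) can be omitted from Theorem \ref{boot}, even under all the conditions in Remark \ref{orig}. Take the symmetric $M$ and the first smoothed Huber loss of LZ, for which $\psi'(x)=(1-|x|)_+$. In each example
\[
\delta=n^{-0.26},\qquad \gamma=1,\qquad s\tau^2\lesssim n^{1/5},\qquad T,L\lesssim\log^2n,
\]
so those conditions hold. Also $\lambda=\widetilde O(n^{-0.3})$, where $\widetilde O$ ignores powers of $\log n$. Each example satisfies the other two provisos. Statements about the sample hold with probability tending to one.

We examine the first coordinate $b_{11}$ of the bias in the identity \eqref{identity} below. In each case $\sqrt n|b_{11}|$ dominates both the score term and $c(\alpha)$. So, for every fixed $\alpha$, the test rejects the true $A$ with probability tending to one.

\begin{exa}[Without (P1)]
Let $p=n$, $m=\lceil n^{1/10}\rceil$, $A=(1-1/m)I$, $T=\log^2n$ and $\wh\beta=\beta^*+\delta e_1$. Let the $\ve_{ik}$ be independent, equal to each of $\pm2$ with probability $1/(8m)$, and zero otherwise. Then $\tau\asymp m$. By the classical Bernstein inequality, all weights in the sample equal one and $\Sigma_x=\sigma^2I$ with $\sigma^2\to1/2$. Moreover $\E|X_{01}|\le1/2$. Third absolute moments of independent symmetric variables are superadditive, so $\E|X_{01}|^3\ge2/3$.

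At all but a fraction $O_\Pp(1/m)$ of the times, $\ve_{i1}=0$. Then $\psi'(\wh\ve_{i1})=1-|t|$ and $R_{i1}=t|t|/2$, where $t=\delta X_{i-1,1}$. At the other times $\psi'(\wh\ve_{i1})=\psi'(\ve_{i1})=R_{i1}=0$. The two middle terms of $b_{11}$ are $O_\Pp(\lambda\delta)$, so Lemma \ref{avg} gives
\[
b_{11}/\delta^2=\E|X_{01}|^3/(2\sigma^2)-\E|X_{01}|+o_\Pp(1)\ge1/6-o_\Pp(1).
\]
Thus $\sqrt n\,b_{11}\gtrsim n^{-0.02}$. Since $\Psi_{kk}\asymp1/m$, the score term and $c(\alpha)$ are $\widetilde O_\Pp(n^{-0.05})$.
\end{exa}

\begin{exa}[Without (P2)]
Let $p=n^8$, $A=0$ and $T=1$. With probability $1/2$, let $\ve_i$ be uniform on $\{\pm1/2\}^p$. Otherwise let it be a spike, uniform on $\{\pm\sqrt p\,e_j:j\le p\}$. Then $\Sigma_x=(1/8+o(1))I$. Let $J$ be the set of coordinates in which a spike was observed. Take $\wh\beta_1=\delta e_1+n^{-2}\sum_{j\in J}e_j$ and $\wh\beta_k=0$ for $k>1$, so that $|\wh\beta|_1\le2\delta$.

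After each spike $|\wh\ve_{i1}|\ge n^2-1$, and at the other times $|\wh\ve_{i1}-\ve_{i1}|\le\delta$. Hence $\wh\mu_1=\mu_1/2+o_\Pp(1)$. The first term of $b_{11}$ has order $\delta$, and the others are $O_\Pp(\lambda\delta+\delta^2)$. Thus $\sqrt n|b_{11}|\asymp n^{0.24}$, while the score term and $c(\alpha)$ are $\widetilde O_\Pp(1)$.
\end{exa}

\begin{exa}[Without (P3)]
Let $p\asymp n^{1/5}$ be even, $A=0$, $T=1$ and $\wh\beta=\delta e_1$. For independent random signs $z_j$, let $4\ve_0$ have the law of $(z_1-\operatorname{sign}(z_2+\dots+z_p),z_2,\dots,z_p)$. Put $a=\E|z_2+\dots+z_p|/(p-1)$, so that $a\asymp p^{-1/2}$ and $(p-1)a^2\le1$. With $\mathbf 1$ a vector of ones and $\nu=(1,a,\dots,a)^\top$,
\[
16\Sigma_x=\begin{pmatrix}2&-a\mathbf1^\top\\-a\mathbf1&I\end{pmatrix},\qquad
\frac{\Omega_x}{16}=\begin{pmatrix}0&0\\0&I\end{pmatrix}+\frac{\nu\nu^\top}{2-(p-1)a^2}.
\]
So the eigenvalue condition holds, $s=p$, $K\asymp\sqrt p$, and all entries of $\Omega_x$ are $\gtrsim1/p$. In Frobenius norm, $P=\wh\Sigma_x^{-1}$ is within $O_\Pp(p/\sqrt n)=o_\Pp(1/p)$ of $\Omega_x$. Hence $q=P\mathbf1$ is positive, with $q_1\asymp\sqrt p$ and $q_j\asymp1$ for $j>1$.

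The feasible $l$th columns of $\Theta$ are $P(e_l+\lambda y)$ with $|y|_\infty\le1$. Their coordinate sum is uniquely minimized at $y=-\mathbf1$, and that column is positive because $\lambda q_1=o(1/p)$. Therefore $\wh\Theta_{jl}=P_{jl}-\lambda q_j$, and symmetrization gives $M_{1l}=P_{1l}-\lambda q_1$. It follows that
\[
|(I-M\wh\Sigma_x)_{11}|=\lambda q_1|\mathbf1^\top\wh\Sigma_xe_1|\asymp\lambda p .
\]
The estimates in Appendix \ref{appA} that do not use (P3) show that the other terms of $b_{11}$ are $o_\Pp(n^{-1/2})$, and that the score term and $c(\alpha)$ are $O_\Pp(\sqrt L)$. But $\sqrt n|b_{11}|\gtrsim p^{3/2}\delta\asymp n^{0.04}$.
\end{exa}

\appendix
\section{Proofs of Results in Section \ref{main}}\label{appA}

\begin{proof}[Proof of Theorem \ref{clime}]
By \eqref{cov} and Markov's inequality, $K|\wh\Sigma_x-\Sigma_x|_\infty\le\lambda$ with probability $1-O(1/L)$. On this event $\Omega_x$ is feasible. The program separates over columns, so the $j$th column $\theta_j$ of $\wh\Theta$ has $|\theta_j|_1\le|\omega_j|_1\le K$. Hence $|\Sigma_x\theta_j-e_j|_\infty\le2\lambda$ and $|\theta_j-\omega_j|_\infty\le2K\lambda$. For either choice of $M$, its $j$th row $M_j$ therefore satisfies
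\[
|M_j|_1\le|\omega_j|_1,\qquad|M_j-\omega_j|_\infty\le2K\lambda .
\]
By the first inequality, at least half of the $\ell_1$ norm of $M_j-\omega_j$ lies on the support of $\omega_j$. So $|M_j-\omega_j|_1\le4sK\lambda$ and $|M_j-\omega_j|_2\le\sqrt{8s}\,K\lambda$. Finally,
\[
|\wh\Sigma_xM_j-e_j|_\infty\le\lambda+|\Sigma_x(M_j-\omega_j)|_2\lesssim\sqrt sK\lambda .
\]
If $M_j=\theta_j$, the left side is at most $\lambda$ by the constraint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Let $u_k=\wh\beta_k-\beta_k^*$ and $t_{ik}=X_{i-1}^\top u_k=\ve_{ik}-\wh\ve_{ik}$. Define
\[
R_{ik}=\psi(\wh\ve_{ik})-\psi(\ve_{ik})+\psi'(\ve_{ik})t_{ik},\qquad
H_k=\frac1n\sum_{i=1}^n\big(\psi'(\ve_{ik})-\mu_k\big)X_{i-1}X_{i-1}^\top w(X_{i-1}).
\]
Substitution in \eqref{onestep} gives, for the $k$th block,
\begin{equation}\label{identity}
\begin{split}
\sqrt n(\check\beta_k-\beta_k^*)&=(\wh\Omega G)_k+\sqrt n\,b_k/\wh\mu_k,\\
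b_k&=(\wh\mu_k-\mu_k)u_k+\mu_k(I-M\wh\Sigma_x)u_k-MH_ku_k+\frac1n\sum_{i=1}^nR_{ik}Mg(X_{i-1}).
\end{split}
\end{equation}
Lemma \ref{mart} gives $\max_k|H_k|_\infty=O_\Pp(T^2\sqrt{L/n})$. By Lemma \ref{resid} and Theorem \ref{clime}, the first three terms of $b_k$ are then $O_\Pp(\delta^2+\lambda\delta)$, $O_\Pp(\kappa\delta)$ and $O_\Pp(\lambda\delta)$, uniformly in $k$.

For the last term, $|R_{ik}|\lesssim\min\{t_{ik}^2,|t_{ik}|\}$, so
\[
R_{ik}^2w(X_{i-1})\lesssim|t_{ik}|^3w(X_{i-1})\min\{1,|t_{ik}|\}\le T^3|u_k|_1^3\min\{1,|t_{ik}|\}.
\]
On the event of Theorem \ref{clime}, \eqref{rates} gives $M_j^\top\wh\Sigma_xM_j\lesssim|M_j|_2^2+K\lambda\lesssim1$. By the Cauchy--Schwarz inequality and (P2), uniformly in $j$ and $k$,
\[
\Big|\frac1n\sum_iR_{ik}M_j^\top g(X_{i-1})\Big|^2\le M_j^\top\wh\Sigma_xM_j\cdot\frac1n\sum_iR_{ik}^2w(X_{i-1})=O_\Pp(T^3\delta^4).
\]
Thus $\sqrt{nL}\max_k|b_k|_\infty=o_\Pp(1)$ by (G2) and (P3). Also, the $\wh\mu_k$ are bounded away from zero with probability tending to one. It remains to replace $\wh\Omega$ by $\Omega$. Theorem \ref{clime}, Lemma \ref{resid} and \eqref{rates} give
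\begin{equation}\label{omega}
\|\wh\Omega-\Omega\|_\infty=O_\Pp(sK\lambda+K\delta)=o_\Pp\big(1/(TL)\big),
\end{equation}
and $|G|_\infty=O_\Pp(T\sqrt L)$ by Lemma \ref{mart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Write $S=\Omega G=n^{-1/2}\sum_iY_i$, where $Y_i=\Omega(\psi(\ve_i)\otimes g(X_{i-1}))$ and $|Y_i|_\infty\lesssim KT$. Flipping $\ve_i$ fixes $Y_j$ for $j<i$ and reverses the sign of $Y_i$. For $j>i$,
\begin{equation}\label{later}
Y_j-Y_j^{(i)}=\Omega\big(\psi(\ve_j)\otimes\{g(X_{j-1})-g(X_{j-1}^{(i)})\}\big).
\end{equation}
By Lemma \ref{flip} and stationarity, $\Delta_i=S-S^{(i)}$ satisfies $\|\Delta_i\|_{(3)}\lesssim KT\tau/\sqrt n$.

Take $h$ as in Lemma \ref{stein}, and put $\phi_i(u)=Y_i^\top\nabla^2h(S^{(i)}+u\Delta_i)\Delta_i$. Since the flip preserves the law,
\[
2\,\E Y_i^\top\nabla h(S)=\E Y_i^\top\big(\nabla h(S)-\nabla h(S^{(i)})\big)=\E\int_0^1\phi_i(u)\,du .
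\]
The flip exchanges $S$ with $S^{(i)}$ and reverses both $Y_i$ and $\Delta_i$, so $\E\phi_i(0)=\E\phi_i(1)$. Also $|\phi_i''|\le[h]_4|Y_i|_\infty|\Delta_i|_\infty^3$. Applying the trapezoid rule and summing over $i$, we obtain
\begin{equation}\label{kernel}
\big|\E\big[S^\top\nabla h(S)-\langle Q,\nabla^2h(S)\rangle\big]\big|\lesssim\frac{K^4T^4\tau^3}{n}[h]_4,\qquad Q=\frac1{2\sqrt n}\sum_{i=1}^nY_i\Delta_i^\top .
\end{equation}

To compare $Q$ with $D$, group its terms by the later time:
\[
Q=\frac1n\sum_{j=1}^nQ_j,\qquad Q_j=Y_jY_j^\top+\frac12\sum_{1\le i<j}Y_i\big(Y_j-Y_j^{(i)}\big)^\top .
\]
Lemma \ref{flip} gives $\|Q_j\|_{(2)}\lesssim K^2T^2\tau L$. By \eqref{later} and $\E\psi(\ve_j)=0$,
\[
\E[Q_j\mid\F_{j-1}]=\Omega\big(\Psi\otimes g(X_{j-1})g(X_{j-1})^\top\big)\Omega .
\]
Apply Lemma \ref{mart} to $Q_j-\E[Q_j\mid\F_{j-1}]$, and \eqref{cov} to the average of the conditional means. This gives $\E|Q-D|_\infty\lesssim K^2T^2\tau L^{3/2}/\sqrt n$. By \eqref{kernel} and Lemma \ref{stein},
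\[
d(S)\lesssim(K^4T^4\tau^2L^7/n)^{1/6}+(K^4T^4\tau^3L^5/n)^{1/5}.
\]
The claim follows because $d(S)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Theorems \ref{linear} and \ref{gauss}, with \eqref{rates} and \eqref{perturb}, give $d(\sqrt n(\check\beta-\beta^*))\to0$.

Given the data, $W$ has the law of $|\wh\Omega G^*|_\infty$, where $G^*\sim N(0,\wh\Psi\otimes\wh\Gamma)$. The coordinates of $G^*$ have variances $\lesssim T^2$, so the conditional mean of $|G^*|_\infty$ is $\lesssim T\sqrt L$. By \eqref{omega}, that of $|(\wh\Omega-\Omega)G^*|_\infty$ is $o_\Pp(L^{-1/2})$. Next, $\wh\Psi$ has bounded entries, and so does $\Omega_x\Gamma\Omega_x$ because $0\preceq\Gamma\preceq\Sigma_x$. Hence the conditional covariance $D'$ of $\Omega G^*$ satisfies
\[
|D'-D|_\infty\lesssim K^2|\wh\Gamma-\Gamma|_\infty+|\wh\Psi-\Psi|_\infty=O_\Pp\big(K^2T^2L\sqrt{\tau/n}+\delta\big)=o_\Pp(L^{-2}),
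\]
by \eqref{cov}, Lemma \ref{resid} and \eqref{rates}. Let $\Lambda$ be the distribution function of $|Z|_\infty$, and $\Lambda^*$ the conditional one of $W$. Lemma \ref{stein} and \eqref{perturb}, applied conditionally, give $\sup_t|\Lambda^*(t)-\Lambda(t)|=o_\Pp(1)$.

Choose $\epsilon_n\to0$ such that $d(\sqrt n(\check\beta-\beta^*))\le\epsilon_n$ and such that $\sup|\Lambda^*-\Lambda|\le\epsilon_n$ on an event of probability at least $1-\epsilon_n$. By \eqref{anti}, $\Lambda$ is continuous. So on that event $|\Lambda(c(\alpha))-(1-\alpha)|\le\epsilon_n$ for all $\alpha$, and $\mathcal T=\sqrt n|\check\beta-\beta^*|_\infty$ satisfies
\[
\Lambda(\mathcal T)>1-\alpha+\epsilon_n\ \Longrightarrow\ \mathcal T>c(\alpha)\ \Longrightarrow\ \Lambda(\mathcal T)\ge1-\alpha-\epsilon_n .
\]
The two outer events place $\mathcal T$ in deterministic half-lines, and $\Lambda(|Z|_\infty)$ is uniform on $[0,1]$. Therefore $|\Pp(\mathcal T>c(\alpha))-\alpha|\le3\epsilon_n$ for all $\alpha$.
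\end{proof}

\section{Proofs of Results in Section \ref{est}}

\begin{proof}[Proof of Lemma \ref{mart}]
For $q\ge2$, the function $f(x)=|x|_q^2$ satisfies
\[
f(x+y)\le f(x)+\nabla f(x)^\top y+(q-1)f(y);
\]
see \citet[Lemma 2.1]{DGVW10}. Add the $V_i$ one at a time. The linear terms have mean zero, so $\E f(\sum_iV_i)\le(q-1)\sum_i\E f(V_i)$. Now take $q=4L$, for which $|x|_\infty\le|x|_q\le e|x|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{avg}]
Let $m=\tau\lceil L/\log(1/\rho)\rceil$. We may assume $m\le n$, since otherwise the claim is trivial. Replacing $X_0$ by an independent copy in $X_l=A^lX_0+U$ shows that
\[
\|\E[F(X_l)\mid\F_0]-\E F(X_0)\|_{(2)}\le2B\min\{1,\|A^lX_0\|_{(2)}\}.
\]
For $l=qm$ with $q\ge0$, \eqref{decay} bounds this by $CB\min\{1,p^{1/2-q}\}\lesssim B2^{-q/2}$. Therefore
\[
F(X_i)-\E F(X_0)=\sum_{q\ge0}V_{iq},\qquad V_{iq}=\E[F(X_i)\mid\F_{i-qm}]-\E[F(X_i)\mid\F_{i-qm-m}],
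\]
with $\|V_{iq}\|_{(2)}\lesssim B2^{-q/2}$. For fixed $q$, the $V_{iq}$ with $i$ in one residue class modulo $m$ are martingale differences, and there are at most $2n/m$ of them. Apply Lemma \ref{mart} and sum over the classes and over $q$. The average has norm $\lesssim n^{-1}mB\sqrt{Ln/m}\asymp BL\sqrt{\tau/n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{resid}]
Since $\psi$ and $\psi'$ are bounded and Lipschitz, (P2) lets us replace $\wh\ve_i$ by $\ve_i$ at a cost of $O_\Pp(\delta)$. Lemma \ref{mart} then applies to the resulting i.i.d.\ averages.

Let $u=\wh\beta-\beta^*$. If $u$ is independent of the sample, then $\sum_k\E[\,|X_{i-1}^\top u_k|\mid u]\lesssim|u|_1$, which gives (P2). In general, the left side of (P2) is at most
\[
\frac1n\sum_i\mathbb I\{|X_{i-1}|_\infty>B\}+|u|_1\max_j\frac1n\sum_i\min\{|X_{i-1,j}|,B\}.
\]
Under the tail condition the first term is $O_\Pp(\delta)$, and the maximum is $O_\Pp(1)$ by Lemma \ref{avg}.
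\end{proof}

\section{Proofs of Results in Section \ref{GA}}

\begin{proof}[Proof of Lemma \ref{stein}]
Fix $\eta>0$ and put $\theta=\log(2p^2)/\eta$. The function $F(x)=\theta^{-1}\log\sum_j(e^{\theta x_j}+e^{-\theta x_j})$ lies between $|x|_\infty$ and $|x|_\infty+\eta$. Its $k$th derivative is $\theta^{k-1}$ times the $k$th cumulant tensor of a random vector with values in $\{\pm e_j\}$. The moment tensors of such a vector have $\ell_1$ norm at most one, so $[F]_k\lesssim\theta^{k-1}$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $f=\chi((F-t)/\eta)$. Then
\[
\mathbb I\{|x|_\infty\le t\}\le f(x)\le\mathbb I\{|x|_\infty\le t+2\eta\},\qquad[f]_k\lesssim L^{k-1}/\eta^k\quad(1\le k\le4).
\]
For $0\le u\le1$, let $h_u(x)=\E f(ux+\sqrt{1-u^2}Z)$, so that $[h_u]_k\le u^k[f]_k$. For $0<u<1$, Gaussian integration by parts gives
\[
u\,\partial_uh_u(x)=x^\top\nabla h_u(x)-\langle D,\nabla^2h_u(x)\rangle .
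\]
Evaluate at $V$, take expectations, divide by $u$ and integrate. This yields $|\E f(V)-\E f(Z)|\le a_2[f]_2+a_4[f]_4$. With $\eta=\epsilon/\sqrt L$, \eqref{anti} now gives
\[
d(V)\lesssim\epsilon+a_2L^2/\epsilon^2+a_4L^5/\epsilon^4 .
\]
Optimizing over $\epsilon>0$ proves the first claim. If $V\sim N(0,D')$, integration by parts gives the hypothesis with $a_2=|D'-D|_\infty$ and $a_4=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flip}]
Write $X_l=U+a$ and $X_l^{(0)}=U-a$, where $a=A^l\ve_0$. Recall that $U$ is independent of $\ve_0$ and $\E U_k^2\le C$. Put $t_l=|a|_\infty/T$. Since $g$ is bounded by $T$ and $4$-Lipschitz, $y_l\le8T\min\{1,t_l\}$. Together with \eqref{decay}, this proves the second bound.

For the first, condition on $\ve_0$ and choose $k$ with $|a_k|=|a|_\infty$. Then
\[
|a|_\infty\,|g(U\pm a)|_\infty\le\big(|U\pm a|_\infty+|U_k|\big)\,|g(U\pm a)|_\infty\le T^2+T|U_k| .
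\]
So $\E[y_l\mid\ve_0]\lesssim T/t_l$. As $y_l\le2T$, the two estimates combine to give
\[
\E[y_l^3\mid\ve_0]\lesssim T^3\min\{t_l,1/t_l\}.
\]
Since $t_{l+\tau}\le\rho t_l$, each interval $(\rho^{q+1},\rho^q]$, $q\in\mathbb Z$, contains $t_l$ for at most $\tau$ values of $l$. By the conditional Minkowski inequality,
\[
\E\Big[\Big(\sum_ly_l\Big)^3\,\Big|\,\ve_0\Big]^{1/3}\lesssim T\sum_l\min\{t_l,1/t_l\}^{1/3}\lesssim T\tau\sum_{q\in\mathbb Z}\rho^{|q|/3}\lesssim T\tau .\qedhere
\]
\end{proof}

\end{document}
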